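\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\F{\mathbb F}
\newcommand\pfn{p_{\mathrm{fn}}}
\newcommand\pfp{p_{\mathrm{fp}}}
\newcommand\Tfn{T_{\mathrm{fn}}}
\newcommand\Tfp{T_{\mathrm{fp}}}
\newcommand\sens{\mathrm{sens}}
\newcommand\spec{\mathrm{spec}}
\DeclareMathOperator\Prob{\mathbb P}
\DeclareMathOperator\E{\mathbb E}
\DeclareMathOperator\Var{Var}

\title[One-stage group testing via independent coins]
  {The statistics of noisy one-stage group testing via independent coins}
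\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{05B05, 60E15, 92D30}
\keywords{Group testing, multipools, sensitivity, specificity,
  dilution noise, variance drop}

\begin{document}

\begin{abstract}
  One-stage group testing distributes every sample over several pools,
  tests all pools at once, and judges each sample by the outcomes of its pools.
  For regular designs in which two samples never meet twice,
  Schumacher and T\"aufer determined the sensitivity and specificity
  of the COMP and NCOMP decoders under noise.
  For noiseless COMP, they also bounded the variance
  of the numbers of positive and false positive results.
  \par
  We give simpler, self-contained proofs of these theorems.
  We express the test outcomes through independent coin tosses
  and count how often each coin is used.
  The pools of a fixed item use no coin twice, except for the state of that item,
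  and this yields sensitivity and specificity.
  Each coin is used only for the items in one neighbourhood,
  and this yields the variance bounds,
  without the Efron--Stein inequality or pivotal probabilities.
  The same argument improves these bounds
  and extends them to noisy tests and to NCOMP.
\end{abstract}

\maketitle

\section{Introduction}

When few members of a population are infected,
a test on a mixture of samples is likely to be negative,
and it then clears many people at once.
In \emph{one-stage} group testing, all mixtures, called pools,
are fixed in advance.
The decoder COMP reports an item as positive if none of its pools is negative.
Its variant NCOMP tolerates a prescribed number of negative pools.

Schumacher and T\"aufer~\cite{ST20} analysed these decoders on
\emph{multipools}: every pool has~$q$ items, every item is in~$m$ pools,
and two items share at most one pool.
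Their central result \cite[Theorem~5]{ST20} gives sensitivity and specificity
exactly, for independent infections and noisy tests.
Their longest probabilistic argument is the proof
of a variance bound \cite[Theorem~13]{ST20}.
In this note, we derive both at full strength from one product formula.

\subsection{Motivation: accuracy and fluctuations in screening}

Sensitivity and specificity determine how far a single result can be trusted,
and how many wrong results a test run produces on average.
They do not by themselves determine whether the errors come in batches,
since results which rely on the same samples are correlated.
On a multipool, however, they do control the variance.
We shall see that the correlations inflate it at most by the factor $m(q-1)+1$,
the number of results which one item can affect.

\subsection{Earlier work on non-adaptive group testing}

COMP goes back to~\cite{KS64} and NCOMP to~\cite{Cha11};
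see~\cite{AJS19} for a survey.
False positives on noiseless multipools were studied in~\cite{Tae20}.
For random regular designs, the corresponding expectation
appears asymptotically in \cite[Theorem~4]{Ald20}.
Second moments have been calculated for random Bernoulli designs
in~\cite{YDJ22} and estimated for random regular designs in~\cite{TTS22}.
Here the design is fixed.
We know of no earlier proof of the two theorems above
other than those in~\cite{ST20}.

Both of our tools are known.
The first is the description of noise by independent false alarms and dilutions,
also called the noisy-OR model.
For group testing, see Atia and Saligrama~\cite{AS12},
and Sejdinovic and Johnson~\cite{SJ10} for the two effects combined.
The second is the \emph{variance drop} inequality of
Madiman and Barron \cite[Lemma~2]{MB07},
which has its roots in Hoeffding's work~\cite{Hoe48}.
Its hypothesis is that of the read-$k$ families of~\cite{Gav15}.
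We prove what we need of both tools.
Our contribution is the observation that they replace
the calculations of~\cite{ST20}.

\subsection{Statistical measures from independent coins}

To find sensitivity and specificity, \cite{ST20}
conditions on the number of infected items in a pool,
evaluates the resulting sum with the binomial theorem,
and then appeals to conditional independence of the pools.
In our proof, one product displays both the independence
and the probability of a negative pool,
so the auxiliary lemma and its summation disappear.

That original argument is already short, and the larger saving is in the variance.
There, \cite{ST20} invokes the Efron--Stein inequality,
determines which results change when an item is resampled,
and calculates the probability that one item is pivotal for another.
We need none of these steps.
The only probabilities which enter are sensitivity and specificity.
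For this reason, the proof covers all noise parameters
and all decoding thresholds at no extra cost.

Section~\ref{sec:notation_and_results} fixes the model and states the results.
Sensitivity, specificity and their consequences are treated
in Section~\ref{sec:sens}, and the variance in Section~\ref{sec:variance}.
Section~\ref{sec:matrices} recalls the classical construction of multipools,
so that every theorem and corollary of~\cite{ST20} is proved here.

\section{Notation and results}\label{sec:notation_and_results}

\subsection{Notation}

Throughout, $n$, $q$ and~$m$ are positive integers, and $0^0=1$.

\begin{definition}[\cite{Tae20,ST20}]\label{def:multipool}
  An \emph{$(n,q,m)$-multipool} is a family of subsets $\Pi_1,\dotsc,\Pi_t$,
  the \emph{pools}, of the set $\{1,\dotsc,n\}$ of \emph{items} such that
  \begin{enumerate}[(M1)]
  \item each pool has~$q$ items,
  \item each item lies in~$m$ pools,
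  \item two distinct items lie together in at most one pool.
  \end{enumerate}
\end{definition}

By~(M3), the pools through an item~$j$ are pairwise disjoint apart from~$j$.
Hence the number of items in their union is
\begin{equation}\label{eq:r}
  r:=m(q-1)+1\text,\qquad\text{and}\qquad q\le r\le mq\text.
\end{equation}

We write $X_j=1$ if item~$j$ is infected and $X_j=0$ if not.
The~$X_j$ are independent with mean $\rho\in(0,1)$.
Likewise, $Y_i\in\{0,1\}$ indicates whether pool~$i$ tests positive.
Given $X=(X_1,\dotsc,X_n)$, the tests are independent and
\begin{equation}\label{eq:noise}
  \Prob(Y_i=0\mid X)=(1-\pfp)\,\pfn^{\sum_{\ell\in\Pi_i}X_\ell}\text,
\end{equation}
with noise parameters $\pfp,\pfn\in[0,1]$.

\begin{remark}
  Independence of the test errors is implicit in~\cite{ST20},
  where it is used in the proof of Theorem~5.
  It is automatic for noiseless tests, but cannot be omitted in general.
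  Indeed, for $\pfn=1$, one false alarm common to all pools
  satisfies~\eqref{eq:noise} and gives COMP the sensitivity~$\pfp$
  instead of~$\pfp^m$.
\end{remark}

\begin{definition}
  Let $\delta\in\{0,\dotsc,m\}$.
  The decoder $\mathrm{NCOMP}(\delta)$ returns $Z_j=1$
  if at least $m-\delta$ of the pools through~$j$ test positive,
  and $Z_j=0$ otherwise.
  COMP is the case $\delta=0$.
\end{definition}

The numbers of positive, false positive and false negative results are
\begin{equation}\label{eq:counts}
  T=\sum_{j=1}^nZ_j\text,\qquad
  \Tfp=\sum_{j=1}^n(1-X_j)Z_j\text,\qquad
  \Tfn=\sum_{j=1}^nX_j(1-Z_j)\text.
\end{equation}

\subsection{Results}

The standard examples of multipools come from affine planes.

\begin{theorem}[{\cite[Theorem~4]{ST20}}]\label{thm:matrices}
  For a prime power~$q$, there is a $(q^2,q,m)$-multipool
  precisely when $m\le q+1$.
\end{theorem}

All further statements concern an arbitrary $(n,q,m)$-multipool,
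decoded by $\mathrm{NCOMP}(\delta)$.
The main theorem is the following.

\begin{theorem}[{\cite[Theorem~5]{ST20}}]\label{thm:sens}
  For every item~$j$ and every pool~$\Pi_i$ containing it,
  \begin{equation}\label{eq:gamma}
    \Prob(Y_i=0\mid X_j=0)
    =\gamma_1:=(1-\pfp)\bigl(1-(1-\pfn)\rho\bigr)^{q-1}\text.
  \end{equation}
  Sensitivity and specificity are given by
  \begin{align}
    \sens&:=\Prob(Z_j=1\mid X_j=1)
    =\sum_{k=m-\delta}^m\binom mk(1-\pfn\gamma_1)^k(\pfn\gamma_1)^{m-k}
    \text,\label{eq:sens}\\
    \spec&:=\Prob(Z_j=0\mid X_j=0)
    =1-\sum_{k=m-\delta}^m\binom mk(1-\gamma_1)^k\gamma_1^{m-k}
    \text.\label{eq:spec}
  \end{align}
\end{theorem}

The error probabilities and the expected counts follow at once.

\begin{corollary}[{\cite[Corollaries~7 and~10]{ST20}}]\label{cor:errors}
  Provided that the respective condition has positive probability,
  the Type~I and Type~II error probabilities are
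  \begin{align*}
    \Prob(X_j=0\mid Z_j=1)
    &=\frac{(1-\rho)(1-\spec)}{(1-\rho)(1-\spec)+\rho\,\sens}\text,\\
    \Prob(X_j=1\mid Z_j=0)
    &=\frac{\rho(1-\sens)}{\rho(1-\sens)+(1-\rho)\,\spec}\text.
  \end{align*}
  Moreover, $\E[T]=n\bigl(\rho\,\sens+(1-\rho)(1-\spec)\bigr)$, and
  \begin{equation*}
    \E[\Tfp]=n(1-\rho)(1-\spec)\text,\qquad
    \E[\Tfn]=n\rho(1-\sens)\text.
  \end{equation*}
\end{corollary}

These expectations in turn bound the variances.
Part~(b) of the next theorem is \cite[Theorem~13]{ST20}.
Part~(a) is the stronger statement from which we deduce it.

\begin{theorem}\label{thm:variance}
  \leavevmode
  \begin{enumerate}[(a)]
  \item Let~$S$ be one of $T$, $\Tfp$, $\Tfn$, and let $p=\E[S]/n$.
    For all $\pfp$, $\pfn$ and~$\delta$,
    \begin{equation}\label{eq:variance}
      \Var[S]\le r\,np(1-p)\text.
    \end{equation}
  \item Let $\pfp=\pfn=0$ and $\delta=0$, and put $\xi=1-(1-\rho)^{q-1}$. Then
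    \begin{align}
      \Var[T]&\le nmq\rho(1-\rho)
        \bigl(1-\xi^m+m(q-1)(1-\rho)^{q-1}\xi^{m-1}\bigr)\text,
        \label{eq:VarT}\\
      \Var[\Tfp]&\le nmq\rho(1-\rho)
        \bigl(\xi^m+m(q-1)(1-\rho)^{q-1}\xi^{m-1}\bigr)\text.
        \label{eq:VarTfp}
    \end{align}
  \end{enumerate}
\end{theorem}

\begin{remark}
  The proof shows that~(a) is never weaker than~(b).
  For instance, take noiseless COMP with $n=256$, $q=16$, $m=8$ and $\rho=0.05$.
  The bound on $\Var[\Tfp]$ is about~$1121$ in~\eqref{eq:VarTfp}
  and about~$201$ in~\eqref{eq:variance}.
\end{remark}

\begin{remark}
  On no multipool can~$r$ be replaced in~\eqref{eq:variance}
  by a smaller constant valid for all parameters.
  To see this, take noiseless tests and $\delta=m-1$.
  Then $T=0$ if no item is infected, and $T=r$ if exactly one is.
  Thus $\E[T]=nr\rho+O(\rho^2)$ and $\Var[T]=nr^2\rho+O(\rho^2)$,
  and the ratio of the two sides of~\eqref{eq:variance} tends to~$1$
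  as $\rho\to0$.
  For particular parameters, the bound may still be far from the true variance.
\end{remark}

\section{Sensitivity, specificity, and error probabilities}\label{sec:sens}

For each pool~$i$, let~$W_i$ indicate a false alarm,
and for $\ell\in\Pi_i$, let~$D_{i,\ell}$ indicate
that test~$i$ would detect an infection of item~$\ell$.
These are Bernoulli variables with means~$\pfp$ and $1-\pfn$.
We call the $X_\ell$, $W_i$ and~$D_{i,\ell}$ the \emph{coins},
take them all independent, and set
\begin{equation}\label{eq:product}
  1-Y_i=(1-W_i)\prod_{\ell\in\Pi_i}(1-X_\ell D_{i,\ell})\text.
\end{equation}
Given~$X$, these~$Y_i$ are independent,
and they satisfy~\eqref{eq:noise} because $1-xD_{i,\ell}$
has mean~$\pfn^x$ for $x\in\{0,1\}$.
So $(X,Y)$ has the prescribed law,
and we use~\eqref{eq:product} from now on.

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
  Condition on $X_j=x$, and write down~\eqref{eq:product}
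  for the~$m$ pools through~$j$.
  Any two of them share only~$j$, so none of the remaining coins occurs twice,
  and all the factors are independent.
  Hence these pools are negative independently, each with probability
  \begin{equation*}
    (1-\pfp)\cdot\pfn^x\cdot\bigl(1-(1-\pfn)\rho\bigr)^{q-1}
    =\pfn^x\gamma_1\text,
  \end{equation*}
  the product of the means of its factors.
  The number of positive pools through~$j$ is therefore binomial
  with parameters~$m$ and $1-\pfn^x\gamma_1$.
  Taking $x=1$ gives~\eqref{eq:sens},
  and taking $x=0$ gives~\eqref{eq:gamma} and~\eqref{eq:spec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:errors}]
  For every~$j$, the joint law of $(X_j,Z_j)$ is
  \begin{equation}\label{eq:table}
    \begin{array}{c|cc}
            & X_j=1         & X_j=0\\\hline
      Z_j=1 & \rho\,\sens   & (1-\rho)(1-\spec)\\
      Z_j=0 & \rho(1-\sens) & (1-\rho)\,\spec
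    \end{array}
  \end{equation}
  Normalising the rows gives the error probabilities,
  and summing over~$j$ in~\eqref{eq:counts} gives the expectations.
\end{proof}

\section{Bounding the variance by counting}\label{sec:variance}

We first prove the variance drop inequality \cite[Lemma~2]{MB07}.
In place of the ANOVA decomposition used there, we use martingale differences.
This familiar device is also the first step in the textbook proof
of the Efron--Stein inequality \cite[Section~3.1]{BLM13}.

\begin{lemma}\label{lem:drop}
  Let $f_1,\dotsc,f_n$ be real functions of independent Bernoulli variables
  $B_1,\dotsc,B_L$.
  If, for each~$a$, at most~$r$ of the functions depend on~$B_a$, then
  $\Var\bigl[\sum_jf_j\bigr]\le r\sum_j\Var[f_j]$.
\end{lemma}

\begin{proof}
  The martingale differences
  $\Delta_af=\E[f\mid B_1,\dotsc,B_a]-\E[f\mid B_1,\dotsc,B_{a-1}]$
  are orthogonal and add up to $f-\E[f]$,
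  so $\Var[f]=\sum_a\E[(\Delta_af)^2]$.
  By independence, $\Delta_af_j=0$ unless~$f_j$ depends on~$B_a$.
  Thus $\sum_j\Delta_af_j$ has at most~$r$ non-zero terms,
  and the Cauchy--Schwarz inequality gives
  \begin{equation*}
    \Var\Bigl[\sum_jf_j\Bigr]
    =\sum_a\E\Bigl[\Bigl(\sum_j\Delta_af_j\Bigr)^2\Bigr]
    \le r\sum_{a,j}\E\bigl[(\Delta_af_j)^2\bigr]
    =r\sum_j\Var[f_j]\text.\qedhere
  \end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
  (a) By~\eqref{eq:counts} and~\eqref{eq:table},
  $S$ is a sum of~$n$ indicators, each of variance $p(1-p)$.
  The $j$-th of them uses only the coins which occur in~\eqref{eq:product}
  for the pools through~$j$.
  So~$X_\ell$ is used only for the~$r$ items in the pools through~$\ell$,
  while~$W_i$ and~$D_{i,\ell}$ are used only for the $q\le r$ items of~$\Pi_i$.
  Lemma~\ref{lem:drop} gives~\eqref{eq:variance}.

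  (b) Here $\sens=1$ and $\spec=1-\xi^m$.
  Put $y=1-\xi^m$ if $S=T$, and $y=\xi^m$ if $S=\Tfp$.
  In either case, one of~$p$ and $1-p$ equals $(1-\rho)y$,
  and the other is $1-y+\rho y\le\rho+1-y$.
  Since $r\le mq$, part~(a) yields
  \begin{equation*}
    \Var[S]\le nmq(1-\rho)\bigl(\rho y+y(1-y)\bigr)\text.
  \end{equation*}
  Bernoulli's inequality $1-u^k\le k(1-u)$,
  applied with $u=1-\rho$ and with $u=\xi$, shows that
  \begin{equation*}
    y(1-y)=\xi\cdot(1-\xi^m)\cdot\xi^{m-1}
    \le(q-1)\rho\cdot m(1-\rho)^{q-1}\cdot\xi^{m-1}\text.
  \end{equation*}
  Substituting this gives~\eqref{eq:VarT} and~\eqref{eq:VarTfp}.
\end{proof}

\section{Construction of multipools}\label{sec:matrices}

Nothing in this section is new.
The upper bound on~$m$ is a standard count,
and the construction is the affine plane, as in \cite[Section~5]{ST20}.

\begin{proof}[Proof of Theorem~\ref{thm:matrices}]
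  In a $(q^2,q,m)$-multipool, \eqref{eq:r} forces $m(q-1)+1\le q^2$,
  that is, $m\le q+1$.
  Conversely, let the items be the points of~$\F_q^2$,
  choose~$m$ of its $q+1$ one-dimensional subspaces,
  and take their cosets as pools.
  A coset has~$q$ points, a point lies in one coset of each chosen subspace,
  and two distinct points lie on only one line.
  These are the conditions (M1)--(M3).
\end{proof}

\end{document}
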